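# A Dvoretzky–Kiefer–Wolfowitz Inequality for Simulated Maximum Entropy Distributions with Power Moments on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Lee (2012) approximate a maximum entropy (maxent) distribution by reweighting $n$ draws from a reference distribution, and show that the resulting distribution function converges uniformly in probability. This paper strengthens their theorem in two ways. For an arbitrary reference distribution and arbitrary moment functions, we give a necessary and sufficient condition for almost sure uniform convergence to the generalized maxent distribution. Our main result concerns the first $m$ power moments and a reference density on an interval whose largest and smallest values have ratio at most $\kappa$. If the target moments have halfspace depth $\alpha>0$, the probability that the method fails or errs by more than $s\in(0,1)$ lies between $4^{-n\alpha}$ and $C\exp(-n\alpha s^2/C)$. The constant depends only on $m$ and $\kappa$, however extreme the moments and however long the interval.

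**Keywords** Entropy maximization, Moment conditions, Halfspace depth, Finite-sample bound

**JEL Classification** C13, C14, C15

## 1. INTRODUCTION

The maxent principle selects one distribution among those satisfying given moment conditions. The selected distribution rarely has a closed form. Kim and Lee (2012) compute it by drawing a sample from a reference distribution $Q$ and giving the draws the weights of largest entropy that satisfy the conditions. Their Theorem 4 states that the weighted distribution function $\hat P_n$ converges uniformly, in probability, to the population solution $P^*$. It assumes exponential moments, keeps the problem fixed, and gives no rate. The method, however, is intended for extreme moment conditions and for a uniform reference on a long interval $[-M,M]$. A theorem about one fixed problem does not say how many draws these cases need.

The estimator has been studied under several names. Haberman (1984) proved consistency and asymptotic normality under regularity conditions. Arradi-Alaoui (2021) gave Glivenko–Cantelli and Donsker theorems for an asymptotically equivalent measure when $Q$ itself satisfies the conditions. For a fixed target, Bachoc et al. (2023) obtained a Wasserstein rate under boundedness assumptions, and Smith et al. (2025) obtained the parametric rate for the multiplier. Amoukou et al. (2026) gave finite-sample bounds for the population distribution tilted by the estimated multiplier. King-Roskamp et al. (2026) proved an $n^{-1/2}$ bound for a penalized version, with a constant exponential in the norm of the multiplier. We know of no error bound that is sharp uniformly as the target approaches the boundary of the moment space.

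The closest uniform result concerns feasibility alone. Let $\alpha$ be the halfspace depth (Tukey, 1975) of the target moment vector. Hayakawa et al. (2023) show that the number of draws needed for feasible weights to exist with probability $1/2$ lies between $1/(2\alpha)$ and $(3m+1)/\alpha$.

We prove that depth also determines accuracy in the setting of Kim and Lee's experiments. Take the first $m$ power moments and a reference density $q$ on an interval with $\sup q/\inf q\le\kappa$. Let $\Delta_n$ be the uniform error, counted as $1$ when no feasible weights exist. If $\alpha>0$, Theorem 6 gives

$$4^{-n\alpha}\le \Pr(\Delta_n>s)\le C\exp(-n\alpha s^2/C),\qquad 0<s<1,$$

with $C=C(m,\kappa)$. The upper bound has the form of the inequality of Dvoretzky et al. (1956), with $n\alpha$ in place of $n$ and no logarithmic loss. For fixed $m$ and $\kappa$, uniform convergence along a sequence of such problems therefore holds exactly when $n\alpha_n\to\infty$.

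The proof rests on three facts: (1) a polynomial can be raised by a nonnegative polynomial that controls its derivative, while its superlevel sets at most triple in length; (2) as a result, $dP^*/dQ$ is at most $C/\alpha$; (3) the same device controls the peaks of the fitted density that fall between the draws.

Section 2 treats general reference distributions and moment functions, and removes the exponential moment assumption from the convergence theorem. Section 3 proves the inequality above. Section 4 finds the exact order of the error in $n$ and $M$ for a fixed target and discusses two examples. Section 5 concludes.

## 2. THE MAX-ENT DISTRIBUTION AND ITS SAMPLE ANALOGUE

Let $Q$ be a probability measure on $\mathbb R$, let $c:\mathbb R\to\mathbb R^m$ be measurable, and let $d\in\mathbb R^m$. Put $Y=c-d$ and write $Pf=\int f\,dP$. The probability measures satisfying the moment conditions form the set

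$$\mathcal C=\{P:\ P|Y|<\infty,\ PY=0\}.$$

The population problem is to minimize the cross entropy $\mathrm{KL}(P|Q)$ over $\mathcal C$.

Targets on a boundary require a reduction. Start with $W=\mathbb R^m$, and write $S=\{x:Y(x)\in W\}$ at each stage. If some nonzero $v\in W$ has $Q(S\cap\{v\cdot Y>0\})=0$, replace $W$ by $W\cap v^\perp$. After at most $m$ steps,

$$Q(S\cap\{v\cdot Y>0\})>0\quad\text{for all nonzero }v\in W. \tag{1}$$

Let $\mathcal N$ be the union of the null sets met in these steps. A nonpositive variable with mean zero vanishes almost surely, so by induction

$$P\in\mathcal C,\quad P(\mathcal N)=0\quad\Longrightarrow\quad P(S)=1. \tag{2}$$

The next proposition describes the generalized projection of Topsøe (1979), Csiszár (1984) and Csiszár and Matúš (2003). It is known, and we include a proof because its steps are used later.

**Proposition 1.** *Some $P\in\mathcal C$ satisfies $P\ll Q$ if and only if $Q(S)>0$. In that case $Z(\lambda)=Q(1_Se^{\lambda\cdot Y})\in(0,\infty]$ has a unique minimizer $\lambda^*$ on $W$. Define*

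$$w=1_Se^{\lambda^*\cdot Y}/Z(\lambda^*),\qquad dP^*=w\,dQ.$$

*Then every sequence in $\mathcal C$ along which the cross entropy tends to its infimum converges to $P^*$ in total variation. In particular, $P^*$ is the minimizer whenever one exists.*

*Proof.* Necessity follows from (2). Suppose $Q(S)>0$. Choose sets $S_k\uparrow S$ on each of which $Y$ is bounded, and put $Z_k(\lambda)=Q(1_{S_k}e^{\lambda\cdot Y})$.

The sets of unit vectors $v\in W$ with $Q(S_k\cap\{v\cdot Y>1/k\})>1/k$ are open and increasing in $k$. By (1) they cover the unit sphere. Hence there are $k_0$ and $a>0$ such that

$$Q(S_{k_0})>a,\qquad Q(S_{k_0}\cap\{v\cdot Y>a\})>a\quad\text{for all unit }v\in W. \tag{3}$$

For $k\ge k_0$ we have $Z_k(\lambda)\ge ae^{a|\lambda|}$ and $Z_k(0)\le1$. So $Z_k$ has a minimizer $\lambda_k$, and these minimizers are bounded. Any limit point $\lambda^*$ satisfies $Z_j(\lambda^*)\le\lim_k Z_k(\lambda_k)\le\inf Z$ for every $j$. Thus $\lambda^*$ minimizes $Z$ and $Z_k(\lambda_k)\to Z(\lambda^*)$. By (1), $Z$ is strictly convex where finite, which gives uniqueness.

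By the first order condition, the probability measure $dP_k\propto1_{S_k}e^{\lambda_k\cdot Y}dQ$ belongs to $\mathcal C$, and $\mathrm{KL}(P_k|Q)=-\log Z_k(\lambda_k)$. For every $P\in\mathcal C$ with $P\ll Q$, (2) gives

$$\mathrm{KL}(P|Q)=\mathrm{KL}(P|P^*)-\log Z(\lambda^*). \tag{4}$$

The infimum is therefore $-\log Z(\lambda^*)$, and Pinsker's inequality finishes the proof. □

Now let $X_1,X_2,\ldots$ be independent draws from $Q$, with empirical measures $Q_n$. The sample problem is

$$\max_{p_i\ge0}\ -\sum_{i=1}^np_i\log p_i\quad\text{subject to}\quad\sum_{i=1}^np_i=1,\quad\sum_{i=1}^np_ic(X_i)=d. \tag{5}$$

When it is feasible, let $\hat p$ be its solution and $\hat P_n=\sum_i\hat p_i\delta_{X_i}$, and put

$$\Delta_n=\sup_{x}\big|\hat P_n((-\infty,x])-P^*((-\infty,x])\big|.$$

Otherwise put $\Delta_n=1$.

**Theorem 2.** *(a) If no $P\in\mathcal C$ satisfies $P\ll Q$, then almost surely (5) is infeasible for every $n$.*

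*(b) Otherwise, almost surely (5) is feasible for all large $n$ and $\Delta_n\to0$.*

*(c) If moreover $P^*\in\mathcal C$ and $Q[w^r(1+|Y|)^r]<\infty$ for some $r\in(1,2]$, then $\Delta_n=O_p(n^{1/r-1})$.*

*Proof.* Almost surely no draw lies in $\mathcal N$. By (2), feasible weights are then carried by the draws in $S$. In case (a) we have $Q(S)=0$, so there are no such draws.

(b) Put $\hat Z_n(\lambda)=Q_n(1_Se^{\lambda\cdot Y})$. By the strong law and convexity, almost surely $\hat Z_n(\lambda^*)\to Z(\lambda^*)$ and, for each $k$, $Q_n(1_{S_k}e^{\lambda\cdot Y})\to Z_k(\lambda)$ locally uniformly.

Take any sphere in $W$ centered at $\lambda^*$. By compactness, some $Z_k$ exceeds $Z(\lambda^*)$ on the whole sphere. Eventually $\hat Z_n>\hat Z_n(\lambda^*)$ there. By convexity, $\hat Z_n$ then has a minimizer $\hat\lambda_n$, and $\hat\lambda_n\to\lambda^*$. Also $\liminf\hat Z_n(\hat\lambda_n)\ge Z_k(\lambda^*)$ for every $k$, so $\hat Z_n(\hat\lambda_n)\to Z(\lambda^*)$.

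Let $\hat w=1_Se^{\hat\lambda_n\cdot Y}/\hat Z_n(\hat\lambda_n)$. The weights $\hat w(X_i)/n$ are feasible by the first order condition, and optimal by the sample version of (4). Since $\hat w\to w$ uniformly on $S_k$, the quantity

$$Q_n|\hat w-w|=2Q_n(w-\hat w)_++1-Q_nw \tag{6}$$

has upper limit at most $2P^*(S\setminus S_k)$ for each $k$. It therefore tends to zero. Finally,

$$\Delta_n\le Q_n|\hat w-w|+\sup_x\big|(Q_n-Q)(w1_{(-\infty,x]})\big|, \tag{7}$$

and the last term tends to zero almost surely by the Glivenko–Cantelli argument.

(c) On $S$ write $h=\log(\hat w/w)=\theta\cdot(1,Y)$, where $\theta\in\mathbb R\times W$ tends to zero. Both $\hat P_n$ and $P^*$ lie in $\mathcal C$, and $e^h-1\le he^h$. Hence

$$Q_n[w(e^h-1)]\le\hat P_nh=Q(wh). \tag{8}$$

By the Marcinkiewicz–Zygmund law, or Chebyshev's inequality if $r=2$,

$$Q_n[w(e^h-1-h)]\le(Q-Q_n)(wh)\le|\theta|\,O_p(n^{1/r-1}).$$

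By (3), the form $\theta\mapsto Q(1_{S_{k_0}}wh^2)$ is positive definite on $\mathbb R\times W$. The left side is thus eventually at least a positive constant times $|\theta|^2$, so $|\theta|=O_p(n^{1/r-1})$. Since $(w-\hat w)_+\le w|h|$, (6) has the same order. By symmetrization and Doob's inequality, the last term of (7) has mean at most $4n^{-1}E(\sum_iw(X_i)^2)^{1/2}\le4n^{1/r-1}(Qw^r)^{1/r}$. □

Part (b) requires no moments of $c$ under $Q$, and it holds even if the population minimum is not attained. Part (c) applies with some $r>1$ whenever $Z$ is finite near $\lambda^*$.

## 3. A FINITE-SAMPLE BOUND FOR ESTIMATED MAXENT DISTRIBUTIONS

Throughout this section we assume the following.

**(A)** The moment functions are $c(x)=(x,\ldots,x^m)$. The measure $Q$ is carried by a compact interval, on which it has a density $q$ with $\sup q\le\kappa\inf q$. The depth

$$\alpha=\inf_{v\ne0}Q(v\cdot Y\ge0)$$

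is positive.

Nonconstant polynomials have finitely many zeros, so $\alpha\le1/2$ and $W=\mathbb R^m$. By Proposition 1 and (3), positivity of $\alpha$ just says that some density on the interval has moments $d$.

An affine change of variable preserves $\alpha$, $\kappa$ and $\Delta_n$, so we take the interval to be $[0,1]$. Level sets and pointwise inequalities refer to $[0,1]$, and $|J|$ is the Lebesgue measure of a set $J$. The letter $C$ and the symbols $\lesssim,\asymp$ involve constants depending only on $m$ and $\kappa$.

Let $\mathcal U$ be the space of real polynomials of degree at most $m$. Since $Y$ is bounded on $[0,1]$, we have $P^*\in\mathcal C$ and $w=e^{g_0}$ with $g_0\in\mathcal U$. For $u\in\mathcal U$, let $Lu$ be the common value of $Pu$ over $P\in\mathcal C$. Writing $u=Lu+v\cdot Y$ shows that

$$Q(u\ge0)<\alpha\quad\Longrightarrow\quad Lu<0. \tag{9}$$

We also use Markov's inequality: $\max_I|u'|\le2m^2|I|^{-1}\max_I|u|$ for $u\in\mathcal U$ and any compact interval $I$.

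The first step concerns polynomials only.

**Proposition 3.** *There is $\gamma=\gamma(m)>0$ with the following property. For every $g\in\mathcal U$ there are $p\in\mathcal U$ and a nonempty set $A$ of at most $m$ points such that*

$$p\ge|g'|\operatorname{dist}(\cdot,A),\qquad|\{g+\gamma p>y\}|\le3\,|\{g>y\}|\quad\text{for all }y\in\mathbb R.$$

*Proof.* For constant $g$ take $p=0$. Otherwise let $A=\{a_0<\cdots<a_k\}$ be the local maximum points of $g$ on $[0,1]$, endpoints allowed. Let $b_i$ be the local minimum point between $a_{i-1}$ and $a_i$. The $b_i$ are distinct zeros of $g'$. Hence $k\le m-1$, and

$$p(x)=-g'(x)\,\frac{\prod_{i=0}^k(x-a_i)}{\prod_{i=1}^k(x-b_i)}$$

belongs to $\mathcal U$. The fraction and $-g'$ have the same sign wherever both are defined and nonzero, so $p\ge0$.

Put $b_0=0$ and $b_{k+1}=1$. For $x\in(b_i,b_{i+1})$, pair each $a_j$, $j\ne i$, with the adjacent minimum point on the side of $x$. Each pair contributes a factor of modulus at least one. Thus $p(x)\ge|g'(x)||x-a_i|$, which gives the first inequality.

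Write $g'(x)=\beta\prod_j(x-z_j)$ over $\mathbb C$. Let $E$ consist of the $z_j$ and the $a_i$; it has at most $2m$ points. Fix $x\in[0,1]\setminus E$ and define, for $\rho\ge0$,

$$G(\rho)=|\beta|\prod_j\max(\rho,|x-z_j|),\qquad R(\rho)=\frac{\prod_{i=0}^k\max(\rho,|x-a_i|)}{\prod_{i=1}^k\max(\rho,|x-b_i|)}.$$

The denominator of $R$ cancels against factors of $G$, so $GR$ is nondecreasing. Also $G(0)R(0)=p(x)$ and $R(1)=1$.

Let $\nu(\rho)$ be the number of points among $a_0,\ldots,a_k$ within distance $\rho$ of $x$, minus the corresponding number among $b_1,\ldots,b_k$. These points alternate, so $\nu\in\{-1,0,1\}$. Moreover $d\log R/d\log\rho=\nu$ almost everywhere.

Put $K=8\cdot16^m$. Call $\rho$ *clear* if no point of $E$ has its distance from $x$ in $(\rho/K,K\rho)$. The clear radii with $\nu\le0$ form a closed subset of $(0,1]$ containing all small radii. From now on let $\rho$ be the largest of them. The radii that are not clear have logarithmic measure at most $4m\log K$, so

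$$\log\frac{R(\rho)}\rho=\int_\rho^1(1-\nu(s))\frac{ds}s\le8m\log K.$$

Consequently

$$p(x)\le G(\rho)R(\rho)\le K^{8m}\rho\,G(\rho). \tag{10}$$

Consider the terms of the sequence $a_0,b_1,a_1,\ldots,a_k$ within distance $\rho$ of $x$. All of them are within $\rho/K$ of $x$. Since $\nu(\rho)\le0$, either there are none, or they form a block that begins or ends with some $b_i$. In both cases the next term on one side is some $a_i$, at distance at least $K\rho$. By symmetry suppose it is on the right. Then $g$ increases on $[x+\rho/K,x+\rho]\subset[0,1]$.

Because $\rho$ is clear, $g'\ge8^{-m}G(\rho)$ on $[x+\rho/4,x+\rho/2]$. On $[x,x+\rho/K]$ we have $|g'|\le2^mG(\rho)$. Therefore, on $[x+\rho/2,x+\rho]$,

$$g\ge g(x)+\Big(\frac{8^{-m}}4-\frac{2^m}K\Big)\rho\,G(\rho)\ge g(x)+\gamma p(x),$$

where $\gamma=8^{-m-1}K^{-8m}$ and the last step uses (10).

Now suppose $g(x)+\gamma p(x)>y$. Then $x$ is within $\rho/2$ of a component of $\{g>y\}$ of length at least $\rho/2$. So $x$ lies in the interval with the same center as that component and three times its length. Summing over components proves the second inequality. □

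Next we bring in the depth. By Carathéodory's theorem, some member of $\mathcal C$ is carried by points $x_0,\ldots,x_m\in[0,1]$, which we call nodes. Define

$$\sigma(z)=\alpha+\min_i|z-x_i|\quad(z\in\mathbb C),\qquad I_x=[0,1]\cap[x-\sigma(x),x+\sigma(x)].$$

Then $|I_x|\asymp\sigma(x)$ for $x\in[0,1]$. For $u\in\mathcal U$ put

$$u^\sharp(x)=\max_{I_x}u-\min_{I_x}u,\qquad N(u)=\inf\{Lp:\ p\in\mathcal U,\ p\ge u^\sharp\}.$$

The function $N$ is a seminorm. Since $N(u)\ge P^*u^\sharp$, it vanishes only on constants.

**Proposition 4.** *Under (A):*

*(a) $N(p)\lesssim Lp$ for every nonnegative $p\in\mathcal U$;*

*(b) $N(g)\lesssim1+\log Qe^g+L(g_0-g)$ for every $g\in\mathcal U$;*

*(c) $\max_{[0,1]}w\lesssim1/\alpha$.*

*Proof.* We first show that for each nonnegative $p\in\mathcal U$ there is $\tilde p\in\mathcal U$ with

$$\tilde p(x)\ge\max_{I_x}p\ \text{ for all }x,\qquad L\tilde p\lesssim Lp. \tag{11}$$

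Assume $p\ne0$ and write $p(x)=\beta\prod_j(x-z_j)$. Let $s$ be either the function $\sigma$ or the constant $\alpha$. There is $p_s\in\mathcal U$ with

$$p_s(x)\asymp|\beta|\prod_j\big(|x-z_j|+s(z_j)\big).$$

Indeed, for a real zero outside $(0,1)$ the displayed factor is already affine on $[0,1]$. The other zeros come in conjugate or repeated pairs, since $p\ge0$. For each such pair use the quadratic $|x-z_j|^2+s(z_j)^2$.

The function $\sigma$ is 1-Lipschitz, so $|x-z|+\sigma(z)\asymp|x-z|+\sigma(x)$. This gives $\max_{I_x}p\lesssim p_\sigma(x)$. It also gives $p_\sigma\lesssim p_\alpha$ at the nodes, where $\sigma=\alpha$, and hence $Lp_\sigma\lesssim Lp_\alpha$.

We have $p_\alpha<Cp$ at every point whose distance from all the $z_j$ is at least $\alpha/(4m\kappa)$. The other points have $Q$-measure at most $\alpha/2$. By (9), $Lp_\alpha\le CLp$. So a constant multiple of $p_\sigma$ satisfies (11), and (a) follows.

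For (b), take $p$ and $A$ from Proposition 3. By Markov's inequality, $|g'|\ge\frac12\max_{I_x}|g'|$ on a subinterval of $I_x$ of length $|I_x|/(4m^2)$. That subinterval contains a point at distance $\gtrsim|I_x|$ from $A$. Hence

$$g^\sharp(x)\le|I_x|\max_{I_x}|g'|\lesssim\max_{I_x}p,$$

and (11) gives $N(g)\lesssim Lp$. Jensen's inequality under $P^*$ and Proposition 3 give

$$L(g+\gamma p-g_0)\le\log Qe^{g+\gamma p}\le\log(3\kappa\,Qe^g).$$

Since $\log Qe^g+L(g_0-g)\ge0$, again by Jensen's inequality, this proves (b).

In particular $N(g_0)\lesssim1$. Markov's inequality gives $|g_0'|\lesssim g_0^\sharp/\alpha$. Since $w$ takes the value $1$ somewhere,

$$\max w\le1+\int_0^1|w'|\,dx\le1+\kappa P^*|g_0'|\lesssim1/\alpha.\qquad\square$$

We now turn to the sample. Let $t\ge1$ and suppose that $\varepsilon=t/(n\alpha)\le1$. Call an interval $J\subset[0,1]$ *long* if at least one of the following holds:

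1. $J$ contains $0$ or $1$, and $|J|\ge\varepsilon\alpha$.
2. $|J|\ge\sqrt\varepsilon\,\sigma(x)$ for some $x\in J$.

Put $\Lambda=64\kappa\max w$, so that $\Lambda\lesssim1/\alpha$. For $h\in\mathcal U$ define

$$\bar h=\min\{h,\log(\Lambda/w)\},\qquad f_h=2w(e^{\bar h/2}-1),\qquad D(h)^2=P^*\min(h^2,1).$$

Square roots of density ratios are used in this way by van de Geer (1993). The localization by envelopes below is also a standard device; see Giné and Koltchinskii (2006).

**Proposition 5.** *Under (A), the following hold together with probability at least $1-Ce^{-t/C}$:*

*(a) $Q(J)\le8\kappa\,Q_n(J)$ for every long interval $J$;*

*(b) $\sup_x|(Q_n-Q)(w1_{[0,x]})|\le C\sqrt\varepsilon$;*

*(c) $|(Q_n-Q)f_h|\le D(h)^2/5+C\varepsilon$ for every $h\in\mathcal U$.*

*Proof.* (a) Up to endpoints, $J$ contains a dyadic interval $J'$ of length $\ell\ge|J|/4$, and $Q(J)\le4\kappa Q(J')$. By Chernoff's bound,

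$$\Pr\{Q_n(J')<Q(J')/2\}\le e^{-n\ell/(8\kappa)}.$$

For a long interval of the first kind, choose $J'$ at the same endpoint of $[0,1]$. There are two candidates of each length, and $n\ell\ge t/4$. For the second kind, $J'$ lies within $8\ell/\sqrt\varepsilon$ of a node. There are at most $C/\sqrt\varepsilon$ candidates of each length, and $n\ell\ge t/(4\sqrt\varepsilon)$. Summing over dyadic lengths bounds the failure probability by

$$Ce^{-t/(32\kappa)}+C\varepsilon^{-1/2}e^{-t/(32\kappa\sqrt\varepsilon)}\lesssim e^{-t/(64\kappa)}.$$

For (b) and (c) we use the following bound. Let $\mathcal F$ be a pointwise measurable VC-subgraph class whose dimension is bounded in terms of $m$, with envelope $F\le B$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$,

$$\sup_{f\in\mathcal F}|(Q_n-Q)f|\lesssim\sqrt{\tau\,QF^2/n}+B\tau/n. \tag{12}$$

This combines Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) with Talagrand's concentration inequality (Bousquet, 2002). Part (b) follows with $F=w$, because $Qw^2\le\max w\lesssim1/\alpha$.

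(c) For each $x$, $f_h(x)$ is a continuous nondecreasing function of $h(x)$, and $\dim\mathcal U=m+1$. So (12) applies to the functions $f_h$. They satisfy

$$|f_h|\le2\sqrt{\Lambda w}\,\min(|h|,1).$$

For $0<\rho<1$, the set $B_\rho=\{h:D(h)\le\rho\}$ is a compact neighborhood of zero, since $D(h)\to1$ as $h\to\infty$ in $\mathcal U$. Choose $h_0,\ldots,h_m\in B_\rho$ whose coefficient matrix has the largest absolute determinant. By Cramer's rule, every $h\in B_\rho$ is a combination of them with coefficients in $[-1,1]$. Thus $\{f_h:h\in B_\rho\}$ has the envelope

$$F=2\sqrt{\Lambda w}\,\min\Big(\sum_i|h_i|,1\Big),\qquad F\le2\Lambda,\qquad QF^2\lesssim\Lambda\rho^2.$$

For $\rho\ge1$, the envelope $2\sqrt{\Lambda w}$ satisfies the same bounds.

Apply (12) with $\rho=2^j\sqrt\varepsilon$ and $\tau=2^jt$, for $j=0,1,\ldots$. Outside an event of probability $Ce^{-t}$, the supremum over the $j$th class is at most $C2^{3j/2}\varepsilon$ for every $j$. Given $h$, take the least $j$ with $D(h)\le2^j\sqrt\varepsilon$. Either $j=0$ or $D(h)^2>4^{j-1}\varepsilon$. Since $C2^{3j/2}-4^{j-1}/5$ is bounded above, (c) follows. □

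We can now prove the main result.

**Theorem 6.** *Assume (A). There is $C=C(m,\kappa)$ such that, for all $n\ge1$ and $0<s<1$,*

$$4^{-n\alpha}\le\Pr(\Delta_n>s)\le C\exp(-n\alpha s^2/C). \tag{13}$$

*In particular, $E\Delta_n\lesssim(n\alpha)^{-1/2}$. If the interval, the reference density and the target vary with $n$ while $m$ and $\kappa$ stay fixed, then $\Delta_n\to0$ in probability if and only if $n\alpha_n\to\infty$.*

*Proof.* If $v\cdot Y(X_i)<0$ for all $i$, then (5) is infeasible. Optimizing over $v$ and using $\alpha\le1/2$ gives

$$\Pr\{\text{(5) is infeasible}\}\ge(1-\alpha)^n\ge4^{-n\alpha}. \tag{14}$$

For the upper bound, work on the event of Proposition 5. We show that $\Delta_n\lesssim\sqrt\varepsilon$ provided $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(m,\kappa)$ is small.

*Step 1: peaks between the draws.* Given $u\in\mathcal U$, choose $p_u\in\mathcal U$ with $p_u\ge u^\sharp$ and $Lp_u\le2N(u)$. Let $J$ be a component of $\{u>y\}$ that is not long, and let $x\in J$. Then $J\subset I_x$. On $I_x$, Markov's inequality gives

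$$|u'|\lesssim p_u(x)/\sigma(x),\qquad|u''|\lesssim p_u(x)/\sigma(x)^2.$$

If $J$ contains neither $0$ nor $1$, then $u=y$ at both ends of $J$. In this case $u(x)-y\le|J|^2\max_{I_x}|u''|$, and $|J|^2<\varepsilon\sigma(x)^2$. Otherwise $u=y$ at one end, $u(x)-y\le|J|\max_{I_x}|u'|$, and $|J|<\varepsilon\alpha$. In both cases $u(x)-y\le C_1\varepsilon p_u(x)$ for a constant $C_1$.

Put $\tilde u=u-C_1\varepsilon p_u$. We have shown that $\{\tilde u>y\}$ is covered by the long components of $\{u>y\}$. Proposition 5(a) gives

$$Q(\tilde u>y)\le8\kappa\,Q_n(u>y)\quad\text{for all }y. \tag{15}$$

By Proposition 4(a), $N(u-\tilde u)\lesssim\varepsilon N(u)$. For small $\varepsilon_0$ we therefore have

$$N(u)\le2N(\tilde u),\qquad0\le L(u-\tilde u)\lesssim\varepsilon N(u). \tag{16}$$

*Step 2: feasibility.* Suppose that $u=v\cdot Y$, with $v\ne0$, is nonpositive at every draw. By (15) and continuity, $\tilde u\le0$ on $[0,1]$. Since $Lu=0$, Proposition 4(a) and (16) give

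$$N(u)\lesssim L(-\tilde u)\lesssim\varepsilon N(u).$$

This is impossible for small $\varepsilon_0$, because $N(u)>0$. Hence $Q_ne^{\lambda\cdot Y}\to\infty$ as $|\lambda|\to\infty$, and its minimum is attained. As in Theorem 2, (5) is feasible and $d\hat P_n=e^gdQ_n$ for some $g\in\mathcal U$. Inequality (8) holds with $h=g-g_0$.

*Step 3: a bound on $N(g)$.* By (8) and Proposition 5(b), $Lh\ge1-Q_nw\ge-C$. Integrating (15) gives $Qe^{\tilde g}\le8\kappa\,Q_ne^g=8\kappa$. Proposition 4(b) and (16) now give

$$N(g)\lesssim1+\log(8\kappa)-Lh+L(g-\tilde g)\lesssim1+\varepsilon N(g).$$

Thus $N(g)\lesssim1$, and $L(g-\tilde g)\lesssim\varepsilon$.

*Step 4: the error.* Let $H^2=Q_n(e^{g/2}-\sqrt w)^2$. By Step 3 and (15),

$$\begin{aligned}Q[w(g-\log\Lambda)_+]&\le L(g-\tilde g)+(\max w)\,Q(\tilde g-\log\Lambda)_+\\&\le C\varepsilon+\tfrac18\Lambda\,Q_n(g-\log\Lambda)_+\\&\le C\varepsilon+\tfrac18Q_n(e^g1_{\{e^g>\Lambda\}})\ \le\ C\varepsilon+H^2/6.\end{aligned} \tag{17}$$

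The last step uses $(e^{g/2}-\sqrt w)^2\ge\frac{49}{64}e^g$ where $e^g>\Lambda$.

For real $a$ we have $2(e^{a/2}-1)-a\ge\min(a^2,1)/5$. Also $\min(\bar h^2,1)=\min(h^2,1)$, because $\log(\Lambda/w)>1$. Hence, pointwise,

$$\begin{aligned}w(e^h-1)&\ge(e^{g/2}-\sqrt w)^2+f_h,\\ wh&\le f_h-\tfrac15w\min(h^2,1)+w(g-\log\Lambda)_+.\end{aligned}$$

Insert these two inequalities into (8) and use (17):

$$H^2\le(Q-Q_n)f_h-D(h)^2/5+C\varepsilon+H^2/6.$$

Proposition 5(c) gives $H^2\lesssim\varepsilon$. By the Cauchy–Schwarz inequality,

$$Q_n|e^g-w|\le H\big(1+\sqrt{Q_nw}\big)\lesssim\sqrt\varepsilon.$$

Together with (7) and Proposition 5(b), this yields $\Delta_n\le C_2\sqrt\varepsilon$ for a constant $C_2$.

Given $s$, take $\varepsilon=\min(\varepsilon_0,C_2^{-2})s^2$ and $t=n\alpha\varepsilon$. If $t\ge1$, Proposition 5 gives the upper bound in (13). If $t<1$, that bound is trivial for large $C$. The remaining assertions follow from (13). □

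The lower bound holds for every target. At any fixed accuracy and fixed small failure probability, the required number of draws is therefore of order $1/\alpha$ in every problem satisfying (A).

## 4. THE SAMPLING INTERVAL AND EXAMPLES

To approximate a maxent density on the line, Kim and Lee (2012, Proposition 5) take $Q$ uniform on $[-M,M]$ and let $n$ and $M$ tend to infinity. We now determine how the two must be related. The result also shows that the power $(n\alpha)^{-1/2}$ in Theorem 6 cannot be improved when $m\ge2$.

Let $P_M^*$ be the measure of Proposition 1 for this uniform reference, and let $P_\infty^*$ be the one for the standard normal reference. When $m\ge2$, cross entropy relative to the normal differs from negative Shannon entropy by a constant on $\mathcal C$. So $P_\infty^*$ is the maxent distribution on the line whenever one exists.

**Proposition 7.** *Let $m\ge2$, let $d$ be the vector of the first $m$ power moments of some density on $\mathbb R$, and let $Q$ be uniform on $[-M,M]$. There is $M_0$ such that, with constants depending only on $m$ and $d$,*

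$$E\Delta_n\asymp\min\{1,\sqrt{M/n}\}\qquad(M\ge M_0,\ n\ge1).$$

*Suppose $M=M_n\to\infty$. Then $n/M_n\to\infty$ is necessary and sufficient for $\hat P_n$ to exist with probability tending to one and to converge uniformly to $P^*_\infty$ in probability.*

*Proof.* Apply the proof of Proposition 1 to the normal reference, for which $W=\mathbb R^m$. Use symmetric intervals as the sets $S_k$. Each $P_k$ lies in $\mathcal C$ and has a log density in $\mathcal U$ on its interval, so it is the corresponding $P_M^*$. Hence $P_M^*\to P_\infty^*$ in total variation.

By (3), the depth $\alpha(M_0)$ for the uniform reference is positive for some $M_0$. For $M\ge M_0$,

$$\alpha(M_0)M_0/M\le\alpha(M)\le Q(x^2\le d_2)\le\sqrt{d_2}/M.$$

Theorem 6 and (14) now give the upper bound on $E\Delta_n$ and the last assertion.

For the lower bound we use a change of measure in the manner of Le Cam. The interval $\{x^2\le2d_2\}$ has $P_M^*$-probability at least $1/2$. Choose $m+3$ disjoint subintervals $J_i$, each of probability $1/(2(m+3))$. By counting dimensions, there is $\phi=\sum_i\theta_i1_{J_i}$ with $\max_i|\theta_i|=1$ such that

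$$Q\phi=0,\qquad P_M^*(\phi u)=0\quad\text{for all }u\in\mathcal U.$$

For $0<\delta\le1/2$, put $dQ_+=(1+\delta\phi)dQ$. This reference satisfies (A) with $\kappa=3$ and depth at least $\alpha(M)/2$. The measure $dP_+=w\,dQ_+$ lies in $\mathcal C$, so it is the population solution for $Q_+$. Its distribution function is at uniform distance at least $\delta/(4(m+3))$ from that of $P_M^*$.

By Theorem 6 there is $C_3=C_3(m,d)$, independent of $\delta$, such that the error under $Q_+$ is at most $\eta=C_3\sqrt{M/n}$ with probability at least $1/2$. Set $\delta=8(m+3)\eta$, and first suppose $\delta\le1/2$. On the event just described, $\hat P_n$ exists and is at distance at least $\eta$ from $P_M^*$. By the Cauchy–Schwarz inequality, the probability of that event under $Q$ is at least

$$\tfrac14(1+\delta^2Q\phi^2)^{-n}\ge\tfrac14\exp\big(-n\delta^2\sqrt{2d_2}/M\big),$$

which is a positive constant. If instead $\delta>1/2$, then $n\alpha(M)$ is bounded, and (14) bounds $E\Delta_n$ below by a positive constant. □

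Our first example is $d=(0,1,0,\mu_4)$ with $\mu_4>3$, which includes the case $\mu_4=12$ computed by Kim and Lee. It is known that no maxent density on the line exists for these moments; see Junk (2000). For the normal reference, $Z(\lambda)<\infty$ requires $\lambda_4\le0$. Jensen's inequality then gives $Z(\lambda)\ge e^{\lambda_4(3-\mu_4)}\ge1=Z(0)$, so $\lambda^*=0$. Thus, when $M_n\to\infty$ and $n/M_n\to\infty$, the computed distribution converges in probability to the standard normal, although each $\hat P_n$ has fourth moment $\mu_4$.

The second example shows that depth alone does not control accuracy for an unrestricted reference. Let $m=1$ and $d=1/2$, and write $U$ for a uniform distribution. Take

$$Q=(1-M^{-1})\,U[-1,1]+M^{-1}\,U[-M,M].$$

As $M\to\infty$, the depth tends to $1/4$. Replacing $U[-M,M]$ by $U[0,M]$ gives a member of $\mathcal C$ with cross entropy at most $(\log2)/M$. Hence $P^*\to U[-1,1]$ in total variation. For fixed $n$, all draws fall in $[-1,1]$ with probability tending to one. Any distribution on $[-1,1]$ with mean $1/2$ is at uniform distance at least $1/4$ from $U[-1,1]$. So $\Pr(\Delta_n>1/5)\to1$ for every $n$, and the constant in (13) must depend on $\kappa$.

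## 5. CONCLUSION

For any fixed moment problem, the reweighted distribution function converges uniformly and almost surely to the generalized maxent distribution exactly when some distribution dominated by the reference satisfies the conditions. For power moments and a reference density bounded above and below on an interval, the error obeys a Dvoretzky–Kiefer–Wolfowitz inequality with effective sample size $n\alpha$, uniformly over all targets of positive depth. Our constant grows rapidly with $m$. Its optimal dependence on $m$, and extensions to other moment functions and to several variables, are left open.

## REFERENCES

Amoukou, S. I., E. Albini, T. Bewley, S. Mishra, and M. Veloso (2026). Entropic projection alignment: Estimating, explaining, and improving model performance under distribution shift, arXiv:2605.31250.

Arradi-Alaoui, S. (2021). Optimal use of auxiliary information: Information geometry and empirical process, arXiv:2107.00563.

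Bachoc, F., F. Gamboa, M. Halford, J.-M. Loubes, and L. Risser (2023). Explaining machine learning models using entropic variable projection, Information and Inference 12; arXiv:1810.07924.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes, Comptes Rendus Mathématique 334, 495–500.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem, Annals of Probability 12, 768–793.

Csiszár, I., and F. Matúš (2003). Information projections revisited, IEEE Transactions on Information Theory 49, 1474–1490.

Dvoretzky, A., J. Kiefer, and J. Wolfowitz (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, Annals of Mathematical Statistics 27, 642–669.

Giné, E., and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes, Annals of Probability 34, 1143–1216.

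Haberman, S. J. (1984). Adjustment by minimum discriminant information, Annals of Statistics 12, 971–988.

Hayakawa, S., T. Lyons, and H. Oberhauser (2023). Estimating the probability that a given vector is in the convex hull of a random sample, Probability Theory and Related Fields 185, 705–746.

Junk, M. (2000). Maximum entropy for reduced moment problems, Mathematical Models and Methods in Applied Sciences 10, 1001–1025.

Kim, J.-Y., and J. Lee (2012). A new method for estimating and simulating maximum entropy densities, Journal of Economic Theory and Econometrics 23, 261–277.

King-Roskamp, M., G. Rioux, R. Choksi, and T. Hoheisel (2026). On the computational and statistical efficiency of the empirical maximum entropy on the mean method, arXiv:2608.27705.

Smith, H. D., N. L. Diamant, and B. L. Trippe (2025). Calibrating generative models to distributional constraints, arXiv:2510.10020.

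Topsøe, F. (1979). Information-theoretical optimization techniques, Kybernetika 15, 8–27.

Tukey, J. W. (1975). Mathematics and the picturing of data, in Proceedings of the International Congress of Mathematicians (Vancouver, 1974), Vol. 2, 523–531.

Van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators, Annals of Statistics 21, 14–44.

Van der Vaart, A. W., and J. A. Wellner (1996). Weak Convergence and Empirical Processes, Springer.
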